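# The Optimality of the Package Deal Is Undecidable under Two-Sided Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies bilateral negotiation over several divisible issues when each agent's weights for the issues are private. The agents can bargain over all the issues together (the *package deal*) or over each one separately (the *simultaneous procedure*), and a basic question is whether the package deal is the better choice. We show that no algorithm can answer this in general. Specifically, we construct one alternating-offers game with discount factor 1/100, fixed finite sets of issues and types, and linear utilities with non-negative weights, some of them zero. The only input is the prior over the second agent's types. It is undecidable whether, for all sufficiently long deadlines, every equilibrium of the package deal gives both agents at least their utility from the standard issue-by-issue split. The deadline at which the answer settles has no computable bound. The question is also undecidable without a deadline, and there the first mover's worst equilibrium utility cannot be approximated to within a fixed positive error. Throughout, equilibrium means perfect Bayesian equilibrium with finitely supported mixing and unrestricted beliefs after unexpected moves.

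## 1. Introduction

Agents with several issues to settle must choose a procedure before they choose their strategies. Two natural candidates are:

- *Package deal*: each offer divides all the issues, and is accepted or rejected as a whole.
- *Simultaneous procedure*: the issues are negotiated in parallel and independently.

Fatima, Wooldridge, and Jennings (2006) asked which procedure is best when the agents have deadlines, discount the future, and do not know each other's weights. They proposed a strategy profile for each procedure, compared the outcomes, and concluded that the package deal is optimal for both agents.

With private information, however, the package deal can have many equilibria. An offer reveals something about the proposer's weights, and the outcome depends on how unexpected offers are interpreted. A designer who selects the procedure does not select the equilibrium. So the designer needs to know when the package deal is better in *every* equilibrium. The data of this question are simple: a finite list of weight vectors, two priors, a discount factor and a deadline. One would therefore expect a condition on these data, or at least an algorithm.

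We show that there is no such algorithm. We fix a probabilistic automaton whose emptiness problem is undecidable, and encode its starting distribution in one agent's prior. Let $L$ be the length of the shortest non-empty word that the automaton accepts, with $L=\infty$ if there is none. Table 1 shows how the best procedure depends on $L$.

| Deadline $n\ge n_0$ | Some equilibrium of the package deal | Every equilibrium of the package deal |
|---|---|---|
| Any $n$ | is better for both agents | |
| $n\le L$ | is worse for the first mover | |
| $L$ finite and $n\ge L+21$ | | is better for both agents |

Table 1: A summary of key results (Theorem 3). Comparisons are with the issue-by-issue split and hold by a fixed positive margin. The constant $n_0$ does not depend on the prior.

This makes three contributions. First, the choice of procedure is undecidable, even when the issues, the types and the discount factor are fixed. Second, the difficulty survives approximation to within a fixed error. Third, the effect of a deadline does not fade at any computable rate, despite discounting. The game itself stores nothing from one round to the next. The whole computation is carried out by the agents' beliefs about each other.

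The result is a worst-case one. The game is very large, the margin is very small, and some types give some issues weight zero. Also, our equilibria use beliefs that revive previously excluded types after an unexpected move. We make no claim about refinements that forbid this.

Section 2 describes the model and Section 3 defines the game. Section 4 constructs equilibria, and Section 5 derives constraints on every equilibrium. Section 6 compares the procedures. Section 7 discusses related work and Section 8 concludes. Appendix A summarises the notation.

## 2. The Negotiation Model

Agents $a$ and $b$ divide $m$ issues, each a pie of size one. Each agent has finitely many types, and the two types are drawn independently from commonly known priors. Type $i$ has a weight vector $K_i\in\mathbb Q_{\ge0}^m$, whose entries sum to $T_i$.

This is the symmetric uncertainty model of Fatima et al. (2006) with a common discount factor $\delta$. They require positive weights for independent issues and allow either sign for interdependent issues. Our instances belong to the second setting and lie on the boundary of the first.

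### 2.1 The Package Deal Procedure

There are $n$ rounds, where $n=\infty$ means that there is no deadline. Agent $a$ proposes in odd rounds and $b$ in even rounds. An offer $y\in[0,1]^m$ lists the fractions given to the responder. We call $K_j\cdot y$ the *gain* of a responder of type $j$, and $K_i\cdot y$ the *loss* of a proposer of type $i$. Acceptance in round $t$ gives them $\delta^{t-1}K_j\cdot y$ and $\delta^{t-1}(T_i-K_i\cdot y)$. Disagreement gives zero. When discussing round $t$, we divide all utilities by $\delta^{t-1}$.

An *equilibrium* is a perfect Bayesian equilibrium (see Fudenberg & Tirole, 1991). It specifies, at each public history, a common belief about each agent and a finitely supported mixed action for each type of the mover, such that:

1. Every type's strategy is optimal at every history, given the belief about its opponent.
2. The belief about an agent changes only when that agent moves.
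3. The change follows Bayes' rule if the move had positive probability, and is arbitrary otherwise.

### 2.2 The Simultaneous Procedure

When an issue is negotiated alone, backward induction gives the first mover the share
$$S_n=\frac{1-(-\delta)^n}{1+\delta}$$
in round 1 (Fatima et al., 2006, Section 2). The strategies involved depend on neither weights nor beliefs. We use this split as the benchmark. It gives $a$ and $b$ the expected utilities
$$U^a_{sim}=S_n\,\mathbb E[T^a],\qquad U^b_{sim}=(1-S_n)\,\mathbb E[T^b],$$
where $T^a$ and $T^b$ are the agents' total weights.

### 2.3 Probabilistic Automata

We use one result from the literature (Rote, 2024, Theorem 1(d)). There are two fixed $28\times28$ stochastic matrices $M_0,M_1$ with positive rational entries for which the following problem is undecidable: given a rational distribution $v_0$, is there a word $\sigma_1\cdots\sigma_l$ over $\{0,1\}$ such that the first entry of $v_0M_{\sigma_1}\cdots M_{\sigma_l}$ exceeds $1/28$?

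Put $f=\frac1{28}\mathbf 1-e_1$. Let $L(v_0)$ be the least $l\ge1$ for which some word of length $l$ has $v_0M_{\sigma_1}\cdots M_{\sigma_l}f<0$, or $\infty$ if there is none. The empty word can be checked separately, so it is undecidable whether $L(v_0)$ is finite.

## 3. A Negotiation that Encodes the Automaton

The idea is as follows. In each round, most of the proposer's types would like to *pool* on one offer, which encodes a state distribution $v$ of the automaton. The offer is accepted only if the composition of the pool matches $v$. The pool holds together only if $vf\ge0$ and the belief about the responder encodes both $vM_0$ and $vM_1$. One type in the pool has two tempting deviations, one for each letter. These can be deterred only if the responder's types reject and pool in their turn. Thus the first pool needs every word to be rejected by the automaton.

We use the constants
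$$\delta=10^{-2},\quad H=10^{-5},\quad A=\delta-H,\quad h=H/2,\quad \alpha=10^{-4},\quad D=56.$$
Let $\theta$ be the reciprocal of a large integer, and put
$$p=\theta^2,\quad N=\theta^{-3},\quad \nu=\theta^6,\quad \omega=\theta^{11},\quad \eta=\theta^{14},$$
$$J=N+D+4,\qquad \beta=\frac{1-2\eta-J\nu}{N},\qquad s=\frac{H}{2(N+J+D)}.$$
Asymptotic notation refers to $\theta\to0$ and is uniform in $v_0$, $n$ and the equilibrium. We fix $\theta$ once, small enough for all the estimates below.

### 3.1 The Types

Each agent has the following types:

- $N$ *citizens*.
- $D$ *data types*, indexed by $k=(\sigma,q)$ with $\sigma\in\{0,1\}$ and $1\le q\le28$. Those with a given $\sigma$ form *half $\sigma$*.
- $J$ *staff*: a *warden* for each citizen, a *scribe* for each data type, a *gauge*, a *judge*, a *clerk* and a *master*.
- A *ghost*.

Agent $a$ has one further type, the *principal* $\pi$. Staff and data types are *insiders*. Citizens and insiders are *regular*, and a belief is regular if it is concentrated on them.

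For a state distribution $v$, let $\mu[v]$ give probability $\beta$ to each citizen, $\nu$ to each staff type, and $\eta(vM_\sigma)_q$ to data type $(\sigma,q)$. The prior for $b$ gives $\eta$ to the ghost and otherwise follows $\mu[v_0]$. The prior for $a$ gives $1-\eta$ to $\pi$ and is uniform on the other types. Both have full support.

Each insider $i$ has a set $F_i$ of *targets* among the opponent's types. Each target $j$ has a reference probability $\bar\mu_{ij}$:

| Insider | Targets (reference probability) |
|---|---|
| Warden $k$ | each staff type ($\nu$), and citizen $k$ ($\beta$) |
| Gauge | each staff type ($\nu/(1-\eta)$) |
| Scribe $k$ | each warden ($\nu/2$), and data type $k$ ($\eta/(1-\eta)$) |
| Any other | each warden ($\nu/2$) |

Write $w_i(F)=\sum_{j\in F}w_{ij}$, and define
$$Z_i=1+\theta^4-pA-|F_i|ps,\qquad \kappa_{ij}=\frac{\bar\mu_{ij}}{1-(1+\delta^2)\bar\mu_{ij}},$$
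$$w_{ij}=\frac{(1-\delta^2)Z_i\kappa_{ij}}{1+\sum_{l\in F_i}\kappa_{il}},\qquad V_i=Z_i-w_i(F_i).$$
Then $w_{ij}=(1-\delta^2+o(1))\bar\mu_{ij}$. Substitution shows that, for every number $\mu_j$,
$$(1-\mu_j)(V_i+w_{ij})+\mu_j\delta^2(Z_i-w_{ij})=V_i+w_{ij}\Big(1-\frac{\mu_j}{\bar\mu_{ij}}\Big).\tag{1}$$
Let $u$ be the value of $w_{ij}$ for a scribe and its data target.

For insiders, put $\gamma_j=\theta^4$ and $\lambda_j=\delta V_j-H$. Then $\lambda_j=A-\Theta(p)$, and the wardens have the smallest value, $\lambda_w$. For citizens, put
$$\gamma_{cit}=pA+\omega,\qquad V_{cit}=1+\gamma_{cit}-pA^2/\lambda_w,\qquad \lambda_{cit}=\delta V_{cit}-H.$$
Here $V_{cit}=1-\Theta(\theta^4)$, so $\lambda_{cit}=A-\Theta(\theta^4)$.

For a distribution $x$ on the $D$ data indices, let $v(x)_q=x_{0,q}+x_{1,q}$. For each insider, define an affine function of $x$:
$$\varphi_i(x)=\begin{cases}u\,[1-(1-\eta)(v(x)M_\sigma)_q]&\text{for scribe }(\sigma,q),\\ \eta\,v(x)f&\text{for the judge},\\ \eta&\text{for the gauge},\\0&\text{otherwise.}\end{cases}$$
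The functions $1-x_k$ form a basis for the affine functions on the simplex. So $\varphi_i(x)=\sum_kt_{ik}(1-x_k)$ for unique numbers $t_{ik}=O(\eta)$.

### 3.2 The Issues

Each agent has its own set of *home issues*: a token for each of its regular types, $D$ coins, two kinds of cash, two vouchers, and one each of scrip, stamp, relic and reserve. Table 2 gives the weights of the regular types.

| Issue | Weight of $j$ on its agent's issue | Weight of $i$ on the opponent's issue |
|---|---|---|
| Token of type $l$ | $s+h$ if $l=j$; otherwise $s$ | $ps+w_{il}$ if $i$ is an insider and $l\in F_i$; otherwise $0$ |
| Coin $k$ | $\lambda_j/(D-1)$, plus $\delta u$ for scribe $k$, plus $\theta^7/(D-1)$ for the master | $pA/(D-1)$, minus $t_{ik}$ for an insider |
| Cash 0, cash 1 | $2A$ | insider: $2Ap$ on its own cash, $2p$ on the other; citizen: half the remainder on each |
| Voucher $\sigma$ | citizen: $2A$; half $\sigma$: $3A$; otherwise $\theta^3$ | master: $2A(p-d_{mas})$; otherwise $2p$ |
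| Scrip | warden: $2A$; otherwise $\theta^3$ | master: $3Ap/2$; otherwise $2p$ |
| Stamp | staff: $2A$; otherwise $\theta^3$ | $2p$ |
| Relic | $\theta^3$ | $\gamma_i/(5\delta)$ |
| Reserve | citizen: $\theta^3$; insider: the remainder | $2p$ |

Table 2: The weights of the regular types. The master's own cash is cash 1, and every other insider's is cash 0. The remainder is chosen to make $T_j=1+\gamma_j$.

Each regular type's weights on its agent's tokens sum to $H$. The remainders lie between $0.8$ and $1$. A ghost has weight $1/5$ on each of its agent's relic, two kinds of cash and two vouchers, and zero elsewhere.

From now on, the names of issues refer to those of the current responder. Let $K^\circ$ be the weight vector of the responder's citizens with the term $h$ removed. Let $\hat K(c)$ be the largest weight of a regular type of the responder on issue $c$. With $b$ as responder, the principal's weights are:

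- $0$ on each token, $2A$ on each cash, $2A(1-d_\pi)$ on each voucher, and $2A\alpha$ on the stamp;
- $K^\circ(c)+2\alpha\hat K(c)$ on every other issue except the reserve, including all of $a$'s home issues;
- on the reserve, the remainder that makes $T_\pi=(1+\delta)(A-\delta\omega/10)/\delta$.

Here $T_\pi=1.00899+o(1)$. The values $\hat K(c)$ in the second item sum to less than $2$, so the last weight exceeds $0.0085$. Put
$$V_\pi=Z_\pi=T_\pi-A=\frac{T_\pi}{1+\delta}-\frac{\delta\omega}{10}.\tag{2}$$

The master and the principal are called *provokers*. It remains to define their voucher discounts $d_i$. Put $F_\pi=\emptyset$ and
$$p_{mas}=p,\qquad B_{mas}=A+Ns,\qquad C_{mas}=N\nu(V_{mas}+pA/4)+\delta^2(D+4)\nu Z_{mas},$$
$$p_\pi=1,\qquad B_\pi=A,\qquad C_\pi=J\nu(T_\pi-\alpha A).$$
Then $d_i$ is the solution of
$$N\beta(Z_i+d_iB_i)+\delta^2C_i=V_i+p_i\delta\omega/2.\tag{3}$$
Since $N\beta=1-(1+o(1))\theta^3$, both solutions are positive and of order $\theta^3$. All weights are rational and independent of $v_0$.

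### 3.3 The Cost of an Offer

Cash, a voucher, scrip or stamp *worth $g$* means the share $g/(2A)$ of that issue. Coins *at level $z$* means the share $z(D-1)/D$ of every coin. We use two named offers.

- For $F\subseteq F_i$, insider $i$'s *cash offer without $F$* consists of all tokens except those of $F$, and $i$'s own cash worth $A+|F|s$. Every regular type outside $F$ gains $\delta$. If it is accepted, $i$ gets $V_i+w_i(F)$. For $F=\emptyset$ we just say *cash offer*.
- The *standard offer* $y(x)$ consists of all tokens and the share $1-x_k$ of each coin $k$. Regular type $j$ gains $\delta V_j$, plus $\delta u(1-x_k)$ for scribe $k$, plus $\theta^7$ for the master. If it is accepted, a citizen gets $1+\omega$ and insider $i$ gets $V_i+\varphi_i(x)$.

The following comparisons are read off issue by issue. In each, $j$ is a regular type of the responder and $c$ is not a token, except that (W4) also covers tokens.

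**(W1)** An insider other than the master has $K_i(c)\ge pK_j(c)$. So does the master if $j$ is a staff type other than a warden. For the master, the inequality holds with $3p/4$ if $j$ is a warden, and with $p/2$ for every $j$.

**(W2)** If $c$ is not a coin, a citizen's weight is at least $2pK_j(c)$. So is the average of the clerk's and the master's weights.

**(W3)** If $i$ is a provoker and $j$ is a staff type, then $K_i(c)\ge p_i[(1-\frac\alpha2)K^\circ(c)+\frac\alpha2K_j(c)]$. Also, $K_\pi(c)\ge\alpha K_j(c)$.

**(W4)** If $i$ is a provoker, then $K_i(c)-(p_i-d_i)K^\circ(c)\ge\Omega(\theta^6)K_j(c)$, unless $c$ is a voucher or the token of a type outside $F_i$.

**Lemma 1**

*(a) The cheapest way for a non-ghost type $i$ to give the opposing ghost a gain of $\delta$ is the share $5\delta$ of the relic. This costs $\gamma_i$ (which defines $\gamma_\pi$).*

*(b) Giving a regular type at least $\delta(1-\delta)$ costs an insider $\Omega(p)$.*

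*(c) Giving $\pi$ at least $\delta(1-\delta)T_\pi$ costs a citizen at least $0.0008$ and an insider $\Omega(\theta^3)$. A citizen can give $\pi$ more than $\delta T_\pi$ at a loss below $0.002$.*

*(d) A third of either cash gives a ghost or $\pi$ more than $\delta T_j$, and a third of a voucher does so for a ghost. The responder's home issues together give every one of its types more than $\delta T_j$.*

**Proof:** Parts (a) and (d) are immediate from the weights. Part (b) follows from (W1), because tokens supply at most $H$.

For (c), the positive parts of $K_\pi-K_{cit}$ sum to $T_\pi-T_{cit}+H+o(1)=0.009+o(1)$, while $\delta(1-\delta)T_\pi>0.0099$. This gives the bound for a citizen. The tokens of both agents and $a$'s relic together give $\pi$ less than $0.001$. An insider of $b$ has weight at least $\theta^3$ on each remaining issue, which gives the second bound. Finally, a citizen can give $b$'s reserve at a loss of $\theta^3$, and supply the missing gain of less than $0.0016$ with $a$'s cash. $\square$

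**Lemma 2** *Suppose that $i$ has weight $\psi s+w'_c$, with $w'_c\ge0$, on the token of each type $c\in F$, and zero on the other tokens. Let $\bar K$ be a weighted average of the weight vectors of regular responder types, in which type $j$ has coefficient $\xi$. Assume that $w'(F)\le\psi\xi h$, and that $K_i(c)\ge\psi\bar K(c)$ whenever $c$ is not a token. If $\bar K\cdot y\ge H+g$, then*
$$K_i\cdot y\ge\psi g+\psi|F|s+w'(\{c\in F:y_c\ge y_j\}),$$
*where $y_c$ is the share of $c$'s token.*

**Proof:** Issues other than tokens contribute at least $g+s\sum_{c\in F}(1-y_c)+\xi h(1-y_j)$ to $\bar K\cdot y$. So the loss is at least $\psi g+\psi|F|s+\sum_{c\in F}w'_c(y_c+1-y_j)$. $\square$

In particular, let $S$ be a non-empty set of regular types that gain at least $\delta$. Take $j\in S$ with the smallest token share and use (W1). Then every insider $i$ other than the master satisfies
$$T_i-K_i\cdot y\le V_i+w_i(F_i\setminus S).\tag{4}$$

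**Lemma 3** *Let the proposer's weights be those of a citizen, or the average of those of the clerk and the master. Let $z$ be the sum of the coin shares divided by $D-1$, and let $R$ be the loss on issues other than tokens and coins. Put $\psi_j=pA/\lambda_j\in(p,3p/2)$. If regular type $j$ gains at least $\delta V_j+e$, then*
$$pAz+R\ \ge\ pA+\psi_j\Big[e+s\sum_{\text{tokens }c}(1-y_c)+h(1-y_j)\Big]+\frac R4-O(\theta^9).\tag{5}$$
*There is no error term if $j$ is a warden. In particular, a citizen who gives $j$ a gain of $\delta$ loses at least $pA^2/\lambda_j-O(\theta^9)$.*

**Proof:** By (W2), the gain is at most
$$H-s\sum_c(1-y_c)-h(1-y_j)+\lambda_jz+\frac R{2p}+O(\theta^7).$$
The last term is needed only for scribes and the master. Now use $\delta V_j=H+\lambda_j$ and multiply by $\psi_j$. For the last claim, take $e=A-\lambda_j$. $\square$

## 4. Equilibria for the Package Deal

In every equilibrium of this section, a ghost offers all the responder's home issues. It accepts exactly when it gains at least $\delta$, except that it accepts everything in round $n$. By Lemma 1(d), its offer is accepted and gives it utility $1$. So this strategy is always optimal.

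### 4.1 The Ghost Regime

In the *ghost regime against* agent $X$, the opponent $Y$ believes from then on that $X$ is its ghost. Each non-ghost type $j$ of $Y$ behaves as follows.

- It offers the share $5\delta$ of $X$'s relic, except that it offers nothing in round $n$.
- It accepts exactly when its gain is at least $\delta(T_j-\gamma_j)$. This threshold is $\delta$ for regular types. In round $n-1$ the threshold is $\delta T_j$ instead, and in round $n$ it is $0$.

By Lemma 1(a), this is a best response to the ghost. The belief about $Y$ follows Bayes' rule and is unchanged by unexpected moves. The non-ghost types of $X$ play best responses.

These best responses exist. Offering $\delta$ of everything secures $(1-\delta)T_i$, so only offers that leave more than $\delta T_i$ matter. For these, acceptance by further types can only help. Acceptance sets are closed, so utility is upper semicontinuous in the offer. Hence the ghost regime is an equilibrium of the continuation game.

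Let $G_i(\mu,t)$ be the utility of $X$'s type $i$ in this regime when it proposes in round $t$ with belief $\mu$ about $Y$. The relic offered by $Y$ is worth $o(1)$ to $i$. So a non-ghost type that rejects $i$'s offer contributes at most $\delta^2T_i$.

**Lemma 4** *Let $t\le n-4$ and let $\mu$ be regular.*

*(a) Every regular $i$ has $G_i\le1$. If $i$ is an insider, or $\mu$ is concentrated on insiders, then $G_i\le1-\Omega(\theta^4)$.*

*(b) If the wardens have total probability $\Omega(\theta^3)$, a citizen has $G_i\le V_{cit}$.*

*(c) An insider other than the master has $G_i\le V_i+\sum_{j\in F_i}w_{ij}\max(0,1-\mu_j/\bar\mu_{ij})$.*

**Proof:** Part (a) follows from Lemma 1(b) and the last claim of Lemma 3. For (b), an offer that a warden accepts costs at least $pA^2/\lambda_w$. Any other offer yields at most $1-\Omega(\theta^3)<V_{cit}$.

For (c), let $S$ be the set of types that accept the first offer, and put $w_{ij}=0$ for $j\notin F_i$. By (4), a type $j\notin S$ contributes at most $\delta^2(Z_i-w_{ij})$. So the utility is at most
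$$\mu(S)\Big(V_i+\sum_{j\notin S}w_{ij}\Big)+\sum_{j\notin S}\mu_j\delta^2(Z_i-w_{ij})\ \le\ V_i+\sum_{j\notin S}\big[(1-\mu_j)w_{ij}-\mu_jV_i+\mu_j\delta^2(Z_i-w_{ij})\big].$$
By (1), the bracket equals $w_{ij}(1-\mu_j/\bar\mu_{ij})$ for a target. For any other type it is at most zero. $\square$

The ghost regime does not always deter a provoker, but its profitable offers are of a restricted kind. Let $Q_\sigma$ be the open set of offers that give every citizen less than $\delta(1+\omega)$, and every staff type and every data type of half $\sigma$ less than $0.8\delta$. Call a belief *typical* if it is within $O(\eta)$ of $\mu[v_0]$ in total variation. Every $\mu[v]$ is typical.

**Lemma 5** *Let $i$ be a provoker with a typical belief in the ghost regime.*

*(a) If $t\le n-5$, then $G_i\le V_i+O(p_i\omega)$, and every first offer that yields more than $V_i$ lies in $Q_0\cup Q_1$.*

*(b) The master has $G_i\le V_i$ if $t=n-5$, and $G_i\le V_i+O(\theta^8)$ if $t=n-4$.*

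**Proof:** Suppose first that all staff reject in round $t$. We bound the utility $C$ that $i$ later collects from them, giving each weight $\nu$ and measuring in units of round $t+2$. For the principal, (W3) gives $C\le C_\pi$.

For the master, Lemma 2 and (W1) show that an offer giving $\delta$ to a staff type other than a warden leaves it at most $Z_i$. If such a type accepts in round $t+2$, then
$$C\le J\nu Z_i\le C_{mas}-\Omega(\theta^5).$$
Otherwise, suppose that $r$ wardens reject in that round. If any warden accepts, apply Lemma 2 with $\psi=3p/4$ and $w'_c=w_{ic}+ps/4$. The offer leaves at most $V_i+pA/4+rO(\theta^5)$. Each rejecting warden thus saves $N\nu\cdot O(\theta^5)=o(\nu)$ and costs $\Omega(\nu)$. So the wardens contribute at most $N\nu(V_i+pA/4)$.

Each of the other $D+4$ staff types contributes at most $\delta^2\nu Z_i$ if $t\le n-6$. If $t=n-5$, their threshold in round $t+4$ is $\delta(1+\theta^4)$, and the bound falls to $\delta^2\nu(Z_i-p\delta\theta^4)$. If $t=n-4$, the bound is $\delta^2\nu T_i$. In these three cases, respectively,
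$$C\le C_{mas},\qquad C\le C_{mas}-\Omega(\theta^{12}),\qquad C\le C_{mas}+O(\theta^8).\tag{6}$$

Now consider the first offer $y$. If no citizen accepts it, the utility is at most $\delta T_i+o(1)<V_i$.

Suppose that a citizen and a staff type both accept. Apply Lemma 2 to their average in (W3). For the staff type, take the accepting warden with the smallest token share if there is one. The offer then leaves at most $V_i$ plus $w_{ij}$ for each rejecting target $j$. Such a target has $w_{ij}\le0.51\mu_j$, and its rejection costs at least $0.9\mu_j$. So the utility is at most $V_i$.

Finally, suppose that a citizen accepts and all staff reject. Then $e=K^\circ\cdot y+h-\delta\ge0$. Let $E$ be the sum of $(K_i(c)-(p_i-d_i)K^\circ(c))y_c$ over the issues covered by (W4). Tokens of types outside $F_i$ contribute at most $H-h-|F_i|s$ to $K^\circ\cdot y$. So the loss is at least $(p_i-d_i)(B_i+e)+E$.

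If the offer leaves at most $\delta T_i$, it is unprofitable. Otherwise, since $Z_i=T_i-p_iB_i$, equation (3) bounds the utility by
$$V_i+p_i\delta\omega/2-N\beta\,[(p_i-d_i)e+E]+\delta^2(C-C_i)+O(\eta).$$
Together with (6), this proves (b) and the bound in (a).

If $t\le n-5$ and the utility exceeds $V_i$, then $e<\delta\omega$ and $E=O(\omega)$. So citizens gain less than $\delta(1+\omega)$. By (W4), the issues counted in $E$ give each regular type $O(\theta^5)$, so staff gain at most $H+o(1)$. The voucher $\sigma$ with the smaller share is worth at most $(\delta+e)/2$. So half $\sigma$ gains at most $H+0.75\delta+o(1)$, and $y\in Q_\sigma$. $\square$

### 4.2 Pooling

For $2\le t\le n-5$, we define a continuation $P(t,v,\sigma)$ that starts in round $t$ with proposer $X$ and responder $Y$. It is used when:

- the belief about $X$ was $\mu[v]$ (or $b$'s prior, with $v=v_0$) before $X$ rejected the last offer;
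- all of $X$'s citizens, staff and data types of half $\sigma$ were certain to reject that offer; and
- the belief about $Y$ is $\mu[vM_\sigma]$.

Let $x$ equal $vM_\sigma$ on half $\sigma$ and zero on the other half, so that $v(x)=vM_\sigma$. Play proceeds as follows.

1. The citizens, the staff and half $\sigma$ offer $y(x)$. The other data types make their cash offer. The principal, which has probability zero, plays a best response.
2. After either of these two offers, the belief about $X$ follows Bayes' rule. If the cash offer had probability zero, the belief is put on a data type. Rejection starts the ghost regime against $Y$.
3. If $t<n-5$, an offer in $Q_\tau$ changes the belief about $X$ to $\mu[vM_\sigma M_\tau]$. Rejection starts $P(t+1,vM_\sigma,\tau)$. If the offer lies in both sets, take $\tau=0$.
4. Any other offer starts the ghost regime against $X$.

A responder accepts exactly when its gain is at least $\delta$ times its utility in the round after a rejection.

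**Lemma 6** *If $vM_\sigma f\ge0$, and the same condition holds in every continuation reached through rule 3, then $P(t,v,\sigma)$ is an equilibrium of the continuation game.*

**Proof:** After $y(x)$, Bayes' rule gives a typical belief $\rho$ about $X$. It puts $\beta/(1-\eta)$ on each citizen, $\nu/(1-\eta)$ on each staff type, and $\eta x_k/(1-\eta)$ on data type $k$.

By Lemmas 4 and 5, $G_j(\rho,t+1)$ is at most $V_j+u(1-x_k)$ for scribe $k$, at most $V_j+O(\theta^8)$ for the master, and at most $V_j$ for the other regular types. So all regular types accept $y(x)$. They also accept the cash offer, by Lemma 4(a). Thus rejection of these offers is unexpected, and rule 2 is consistent.

Citizens therefore get $1+\omega$ and insiders get $V_i+\varphi_i(x)$. The same holds in the next pool. So an offer in $Q_\tau$ under rule 3 is rejected by $Y$'s citizens, staff and half $\tau$, as required. It yields at most $\delta T_i+O(\eta)$ and is unprofitable.

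It remains to compare $y(x)$ with offers under rule 4. Lemma 4(b) deters the citizens and Lemma 5 deters the master. For the other insiders, evaluate the sum in Lemma 4(c) at $\mu[vM_\sigma]$. It equals $\varphi_i(x)$ for a scribe, is at most $\eta$ for the gauge, and is zero for the rest. The judge is deterred because $\varphi_i(x)=\eta\,vM_\sigma f\ge0$.

The cash offer in rule 1 gives data types the same utility as $y(x)$, and gives no regular type more. The principal has a best response because the sets $Q_\tau$ are open. Discounting extends these one-step comparisons to all deviations, also when $n=\infty$. $\square$

### 4.3 The Opening Round

**Theorem 1** *Let $n\ge7$. The package deal has a pure equilibrium in which $\pi$ gets $V_\pi+\theta^6$. If $n\le L(v_0)$, it also has one in which $\pi$ gets $V_\pi$.*

**Proof:** Put $z_w=A/\lambda_w$ and $z_{cit}=(A+\delta\gamma_{cit})/\lambda_{cit}$. We have $z_{cit}=1+\delta p+O(p^2)$ and $A-\lambda_w\ge\delta p(A+Js)$. Since $Js=\Theta(1)$, it follows that
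$$z_{cit}\le z_w-\Omega(p).\tag{7}$$

Take $\zeta=\theta^6$ for the first equilibrium and $\zeta=0$ for the second. In round 1, each non-ghost type of $a$ offers all tokens together with:

- for a citizen, coins at level $z_w-\theta^5$;
- for an insider, coins at level $\theta^3$ and its own cash worth $A(1-\theta^3)-\theta^5$;
- for the principal, cash 0 worth $A-\zeta$.

After these offers the belief follows Bayes' rule, and rejection starts the ghost regime against $b$. In the second equilibrium, an offer in $Q_\sigma$ changes the belief about $a$ to $\mu[v_0M_\sigma]$, and rejection starts $P(2,v_0,\sigma)$. All other offers start the ghost regime against $a$. Responders decide as in Section 4.2. The pools involve only non-empty words of length at most $n-6$, so Lemma 6 applies.

Every regular type of $b$ accepts each listed offer. After the citizens' offer, $b$'s citizens gain at least $\delta$, by (7), and can get at most $1$ in round 2. In every other case the gain is at least $\delta-O(\theta^5)$. The utility in round 2 is then at most $1-\Omega(\theta^4)$, by Lemmas 4(a) and 1(c). So only $b$'s ghost can reject, and the beliefs are consistent.

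Each regular type of $a$ gets $V_i+\Omega(\theta^7)$. By Lemmas 4 and 5, deviating into the ghost regime gives it at most $V_i+O(\theta^{13})$. The principal's offer is accepted by $b$'s ghost too, so $\pi$ gets $V_\pi+\zeta$. Lemma 5(a) deters it in both equilibria, since offers that start a pool are unprofitable.

Finally, no type gains by making another type's listed offer. Citizens lose a constant by offering cash, and insiders lose $\Omega(p)$ by offering the other cash. An insider gets less than $V_i$ from the citizens' offer and at most $V_i+p\theta^6$ from the principal's. Its own offer gives $V_i+p\theta^5-O(\eta)$. The principal's extra weight $2\alpha\hat K$ on coins makes each regular type's offer cost it more than $A$. $\square$

## 5. Properties of Every Equilibrium

Now fix any equilibrium. Let $W_i$ be the utility of the proposer's type $i$ at the start of a round. A responder accepts if its gain exceeds $\delta$ times its value of $W$ after a rejection, and rejects if its gain is smaller.

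A gain above $\delta T_j$ is therefore always accepted, so $W_i\ge(1-\delta)T_i$. Before the last round, no type accepts less than $\delta(1-\delta)T_j$. By Lemma 1(d), a ghost always has $W=1$. By Lemma 1(a)–(c), an insider has $W_i\le1$ before the last round. Hence, up to round $n-2$, *an insider accepts every gain above $\delta$*.

Each argument below uses the preceding ones a few rounds later. We need the final results only at least 20 rounds before the deadline, which leaves enough room for all of them. When a lower bound requires a strict inequality for the responder, we increase the offer by $\varepsilon$ and let $\varepsilon\to0$.

**Lemma 7**

*(a) If the belief about the responder is concentrated on citizens, every regular type has $W_i\ge V_i+\Omega(\theta^4)$.*

*(b) An offer after which the belief about the proposer is concentrated on citizens gives no citizen more than $1$.*

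*(c) An insider always has $W_i\ge V_i$. So does a citizen if the belief about the responder is regular.*

**Proof:** For (a), a citizen offers all tokens and coins at level $z_{cit}$, which gives the opposing citizens $\delta T_{cit}$. By (7), it gets $V_{cit}+\Omega(\theta^4)$. An insider makes its cash offer without the wardens and adds cash worth $\delta\gamma_{cit}$. It gets $V_i+\Omega(\theta^3)-O(\theta^4)$.

For (b), part (a) shows that a regular responder needs a gain of $\delta V_j+\Omega(\theta^4)$. By (5), this costs $pA+\Omega(\theta^6)>\gamma_{cit}$. Acceptance by a ghost or by $\pi$ costs at least $\gamma_{cit}$, by Lemma 1. Rejection yields at most $\delta T_{cit}$.

For (c), an insider makes its cash offer. Insiders, the ghost and $\pi$ accept it. If citizens rejected with positive probability, the posterior would be concentrated on them. By (b) they would then have $W\le1$, and rejecting would not be optimal. A citizen instead offers all tokens and coins at level $z_w$. This gives insiders at least $\delta$ and citizens more than $\delta T_{cit}$. $\square$

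Call an offer *lucky* if it is made with positive probability, the resulting belief about the proposer is regular, and it gives some citizen an expected utility above $1$. The next lemma shows that the only lucky offers are those of a pool.

**Lemma 8** *Consider a lucky offer in a round $t\le n-20$. Let $\mu$ be the belief about the responder, and $\rho$ the resulting belief about the proposer. Then the offer is a standard offer $y(x)$, and it is accepted with probability one. Moreover, $\mu=\mu[v(x)]$, $v(x)f\ge0$, and*
$$\rho_j\ge\frac{\nu}{1-\eta}\ \text{ for each staff type }j,\qquad \rho_k\ge\frac{\eta x_k}{1-\eta}\ \text{ for each data type }k.\tag{8}$$

**Proof:** *Step 1: the offer is nearly standard.* It is accepted with positive probability and costs the citizen less than $\gamma_{cit}$. So the accepting types are regular, and by Lemma 7(c) each gains at least $\delta V_j$. Inequality (5) then gives
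$$R=O(\theta^9),\qquad s\sum_c(1-y_c)=O(\theta^7),\qquad z=1+O(\theta^7).$$
The citizen's utility is at most $1+O(\theta^9)$, so the probability of rejection is $O(\theta^9)$.

An insider's weight on each token is $O(s)$, so the offer gives insider $i$ at most $V_i+O(\theta^7)$. By (W2), it gives each regular responder a gain of at most $\delta V_j+O(\theta^7)$.

*Step 2: an approximate guarantee.* At any history with belief $\mu$ about the responder, consider the inequality
$$W_i\ge V_i+w_{ij}(1-\mu_j/\bar\mu_{ij})\qquad\text{for an insider }i\text{ and }j\in F_i.\tag{9}$$
We first prove it up to an error $O(\theta^9)$ when $j$ is a staff type.

Let $i$ make its cash offer without $\{j\}$, adding cash worth $O(\theta^9)$. The ghost, $\pi$ and all insiders other than $j$ accept. So any rejection leads to a regular posterior, in which citizens have $W\le1+O(\theta^9)$ by Step 1. Hence the citizens accept too.

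If $j$ rejects, $i$ rejects the counter-offer and makes its cash offer without $F_i\setminus\{j\}$. Type $j$ accepts this, and $i$ gets $Z_i-w_{ij}$. Equation (1) gives the claim.

*Step 3: all staff make the lucky offer.* By Lemma 7(b), $\rho$ gives positive probability to some insider $i$. The offer is optimal for $i$, so $W_i\le V_i+O(\theta^7)$. Every warden $j$ is a target of $i$, with $w_{ij}=\Theta(\theta^6)$. So Step 2 gives $\mu_j\ge\nu/3$.

Since rejection has probability $O(\theta^9)$, each of the responder's wardens accepts with positive probability. After a rejection, such a warden $j$ must therefore have $W_j\le V_j+O(\theta^7)$. Apply Step 2 to it, with belief $\rho$. Its targets are all the staff, so $\rho$ gives every staff type positive probability.

*Step 4: inequality (9) holds exactly, for every target.* Use the two offers of Step 2 without the added cash. Only citizens and $j$ can reject the first. By Step 3, no lucky offer can follow. So a rejecting citizen has $W\le1$, and every citizen other than $j$ accepts. Type $j$ accepts the second offer, by Lemma 7(b) if it is a citizen. Again (1) gives (9).

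*Step 5: the offer is exactly standard.* The clerk and the master both make the lucky offer. They have the same value $V$ of $V_i$ and the same value $w$ of $w_{ij}$. Let $j$ be the responder's warden with the smallest token share. It accepts with positive probability, so it gains at least $\delta V_j$. By (5) and $Nw\le\psi_jh$, their average loss is at least
$$pA+N(ps+w)+(\psi_j-p)s\sum_c(1-y_c)+R/4.$$
A loss of $pA+N(ps+w)$ leaves exactly $V$, and rejection yields less. But both types get at least $V$, by Lemma 7(c).

So the offer is accepted with probability one, it contains all tokens, $R=0$, and $z=1$. The weights counted in $R$ are positive, so the offer contains nothing else. Hence it equals $y(x)$ for some distribution $x$.

*Step 6: the beliefs.* Each staff type $i$ of the proposer has $W_i=V_i+\varphi_i(x)$. For the wardens, (9) shows that $\mu$ gives at least $\beta$ to each citizen and at least $\nu$ to each staff type. For scribe $(\sigma,q)$, it gives $\mu_{\sigma,q}\ge\eta(v(x)M_\sigma)_q$. These lower bounds sum to one, so $\mu=\mu[v(x)]$. For the judge, Lemma 7(c) gives $v(x)f\ge0$.

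Finally, the responder's gauge accepts a gain of $\delta V_j$, and its scribe $k$ accepts a gain of $\delta(V_j+u(1-x_k))$. Applying (9) to them after a rejection gives (8). $\square$

**Lemma 9** *Let provoker $i$ propose in a round $t\le n-21$ with $W_i\le V_i+p_i\delta\omega/5$. Suppose that the belief about the responder is $\mu[v]$, or is $b$'s prior with $v=v_0$. Then, for each $\sigma$, the vector $vM_\sigma$ is a convex combination of vectors $v(x)$ for which $y(x)$ is lucky at some history in round $t+1$.*

**Proof:** Let $i$ offer the tokens of all types outside $F_i$, and voucher $1-\sigma$ worth $B_i+\delta\omega/4$. Citizens gain $\delta(1+\omega/4)$. The ghost and half $1-\sigma$ gain more than $\delta$ and accept.

After a rejection, $i$ can collect $C_i$ from the staff. The principal offers all tokens and stamp worth $A$. The master offers all tokens and scrip worth $A$, and two rounds later makes its cash offer without the wardens. Earlier acceptance only helps. So if all citizens accepted the first offer with certainty, (3) would give
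$$W_i\ge V_i+p_i\delta\omega/4-O(\eta),$$
contrary to the assumption.

Hence some citizen rejects with positive probability, and then has $W\ge1+\omega/4$. The posterior is regular, so this citizen makes a lucky offer in round $t+1$. By Lemma 8, that offer gives every citizen $1+\omega$. Therefore all citizens reject the voucher offer with certainty, and every offer they then make is lucky.

Let these offers be $y(x^1),\dots,y(x^r)$. Let $m_l$ be the probability, under $\mu[v]$, that the responder rejects and then offers $y(x^l)$. By (8), the citizens' posterior probability after each offer is at most
$$1-\frac{J\nu+\eta}{1-\eta}=\frac{N\beta}{1-\eta}.$$
These offers account for all the citizens' probability $N\beta$, so $\sum_lm_l\ge1-\eta$. Applying (8) to data type $(\tau,q)$ gives
$$\sum_l\frac{m_l}{1-\eta}\,x^l_{\tau,q}\ \le\ \begin{cases}(vM_\sigma)_q&\text{if }\tau=\sigma,\\0&\text{otherwise.}\end{cases}$$
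Summing over $(\tau,q)$ gives $\sum_lm_l\le1-\eta$. So equality holds throughout, and $vM_\sigma=\sum_l\frac{m_l}{1-\eta}v(x^l)$. $\square$

**Theorem 2** *If $L=L(v_0)$ is finite and $n\ge L+21$, then $\pi$ gets more than $V_\pi+\delta\omega/5$ in every equilibrium.*

**Proof:** We claim that if $y(x)$ is lucky in round $t$ and $t+l\le n-20$, then $v(x)M_{\sigma_1}\cdots M_{\sigma_l}f\ge0$ for every word of length $l$.

For $l=0$, this is part of Lemma 8. For $l\ge1$, Lemma 8 shows that the master makes the lucky offer, has $W=V_{mas}$, and holds the belief $\mu[v(x)]$. So Lemma 9 expresses $v(x)M_{\sigma_1}$ as a convex combination of vectors to which the claim for $l-1$ applies. This proves the claim.

Suppose that $\pi$ gets at most $V_\pi+\delta\omega/5$. Apply Lemma 9 in round 1, and the claim in round 2 with $l=L-1$. Then $v_0M_{\sigma_1}\cdots M_{\sigma_L}f\ge0$ for every word of length $L$, contradicting the definition of $L$. $\square$

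## 6. The Optimal Procedure

Let $U^a$ and $U^b$ be the agents' expected utilities, before types are drawn, in an equilibrium of the package deal. Call the package deal *optimal* if every equilibrium has $U^a\ge U^a_{sim}$ and $U^b\ge U^b_{sim}$.

**Theorem 3** *For the game of Section 3, there are constants $n_0$ and $\epsilon>0$ such that the following hold for every $v_0$ and every deadline $n\ge n_0$, including $n=\infty$.*

1. *Some pure equilibrium has $U^a>U^a_{sim}+\epsilon$ and $U^b>U^b_{sim}+\epsilon$.*
2. *If $n\le L(v_0)$, some pure equilibrium has $U^a<U^a_{sim}-\epsilon$.*
3. *If $L(v_0)$ is finite and $n\ge L(v_0)+21$, every equilibrium has $U^a>U^a_{sim}+\epsilon$ and $U^b>U^b_{sim}+\epsilon$.*

**Proof:** Take $\epsilon=\delta\omega/20$, and $n_0\ge7$ with $\delta^{n_0}\le\eta$. Agent $a$ is the principal with probability $1-\eta$. So $U^a$ is within $O(\eta)$ of the principal's utility. By (2),
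$$U^a_{sim}=V_\pi+\delta\omega/10+O(\eta).$$
The claims about $a$ now follow from Theorems 1 and 2.

A citizen of $b$ can reject the first offer and then make the offer in the last part of Lemma 1(c), which $\pi$ accepts. Citizens have probability $1-o(1)$. So in every equilibrium $U^b\ge(0.998-o(1))\delta$, whereas $U^b_{sim}=(1+o(1))\delta/(1+\delta)<0.991\delta$. $\square$

**Corollary 1** *Fix the issues, types, discount factor and prior for $a$ as in Section 3. Let the input be a rational, full-support prior for $b$.*

1. *It is undecidable whether the package deal is optimal for all sufficiently long finite deadlines.*
2. *It is undecidable whether it is optimal when there is no deadline.*
3. *When there is no deadline, no algorithm approximates the infimum of $U^a$ over all equilibria with error less than $\epsilon$.*
4. *No computable function of the prior gives a deadline beyond which the optimality of the package deal no longer depends on the deadline.*

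**Proof:** The prior for $b$ is computable from $v_0$. By Theorem 3, each property in parts 1 and 2 holds exactly when $L(v_0)$ is finite.

For part 3, the infimum is at least $U^a_{sim}+\epsilon$ if $L(v_0)$ is finite, and is below $U^a_{sim}-\epsilon$ otherwise. The benchmark is computable, so an approximation would decide which case holds.

For part 4, suppose that $n_0\le L(v_0)<\infty$. The package deal is not optimal at $n=L(v_0)$, but is optimal from $L(v_0)+21$ on. A function as in part 4 would therefore give a computable bound on every finite value of $L(v_0)$. Checking all words up to that length would decide whether $L(v_0)$ is finite. $\square$

## 7. Related Work

The model and the question come from Fatima et al. (2006). Their comparison concerns particular strategy profiles, in which the set of possible opponent types only shrinks. Ours concerns all equilibria as defined in Section 2.1. Earlier comparisons of procedures include Inderst (2000), under complete information, and Bac and Raff (1996), under one-sided uncertainty about patience. Jackson, Sonnenschein, and Xing (2016) give conditions on the information and on the available offers under which all equilibria of a multi-issue negotiation are efficient. Theorem 3 explains why results about all equilibria need some restriction of this kind.

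Gatti, Di Giunta, and Marino (2008), Ceppi, Gatti, and Iuliano (2011), and An, Gatti, and Lesser (2013) give algorithms for alternating-offers bargaining with deadlines and one-sided uncertainty. They seek one equilibrium for a given deadline. Our result does not rule out that task, since Theorem 1 supplies an equilibrium for each of our instances.

Punishing an unexpected offer with an optimistic belief about the proposer is a standard device (Rubinstein, 1985; Ausubel, Cramton, & Deneckere, 2002). Our ghost regime is an instance of it. What our construction adds is a deviation that optimism cannot deter, so that the punishment must itself be a pool.

The undecidability of emptiness for probabilistic automata is due to Nasu and Honda (1969), and the version with fixed matrices that we use is due to Rote (2024). Representing the automaton's state distribution by a belief is familiar from partially observable planning (Madani, Hanks, & Condon, 2003). Ummels and Wojtczak (2011) and Bouyer, Markey, and Stan (2014) prove the undecidability of constrained equilibrium problems for games on graphs with three or more players. In those settings, the reduction designs the transitions of the game. Here the protocol is fixed and the types never change, so the transitions have to be enforced by incentives.

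## 8. Conclusions and Future Work

We compared the package deal with issue-by-issue negotiation when both agents have private weights. For one fixed game with linear utilities and non-negative weights, it is undecidable from the prior whether the package deal is better in every equilibrium. This holds both for long deadlines and without a deadline. The deadline at which the answer changes is, to within 21 rounds, the length of the shortest word accepted by a probabilistic automaton, whenever that length is finite and at least $n_0$.

Several questions remain open. First, our proof uses zero weights, notably to make the ghost's behaviour independent of the deadline, and does not cover strictly positive weights. Second, it uses a small discount factor and many issues and types. Third, it needs private information on both sides and beliefs that can revive excluded types. Removing either of these last two features may give a setting in which the choice of procedure is decidable.

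## Appendix A. Summary of Notation

| Symbol | Meaning |
|---|---|
| $n$, $\delta$ | Deadline and discount factor |
| $K_i$, $T_i$ | Weight vector and total weight of type $i$ |
| $M_0,M_1,f$, $L$ | The automaton and the length of its shortest non-empty accepted word |
| $\mu[v]$ | Belief that encodes $vM_0$ and $vM_1$ |
| $F_i$, $\bar\mu_{ij}$, $w_{ij}$ | Targets, their reference probabilities, and the savings from withholding their tokens |
| $V_i$, $Z_i$ | Reference utility, without and with all these savings |
| $\gamma_i$ | Least cost of satisfying a ghost |
| $y(x)$, $\varphi_i(x)$ | Standard offer, and an insider's utility from it in excess of $V_i$ |
| $G_i$, $W_i$ | Proposer's utility in the ghost regime and in an arbitrary equilibrium |
| $Q_\sigma$, $P(t,v,\sigma)$ | Deviations for letter $\sigma$, and the pool that deters them |
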